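# A Sharp Discount Bound for Saddle Point Behavior of Hamiltonian Systems in Convex Lagrange Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian system of a convex Lagrange problem with discount rate $\rho>0$ is considered on an open set where the Hamiltonian, which need not be differentiable, is finite, $A$-concave in the state and $B$-convex in the price. Here $A$ and $B$ are constant positive definite matrices. Let $\lambda_1\le\lambda_2\le\cdots$ be the square roots of the eigenvalues of $AB$. The curvature conditions of Rockafellar and of Brock and Scheinkman require $\rho<2\lambda_1$. It is shown that, for $\rho<\lambda_1+\lambda_2$, a stationary point in this set has saddle point behavior if and only if it satisfies a scalar sign condition of comparative statics. The sign condition is automatic when $\rho<2\lambda_1$. For $\rho<\lambda_1+\lambda_2$, moreover, every solution confined to a compact part of the set converges to a stationary point. In dimension at least two, the bound $\lambda_1+\lambda_2$ cannot be improved in either result, for any $A$ and $B$.

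## 1. Introduction

Fix $\rho>0$ and a lower semicontinuous convex function $L:R^n\times R^n\to(-\infty,+\infty]$ that is finite somewhere. We are concerned with the long-run behavior of the arcs (locally absolutely continuous functions) that attain the infimum

$$f(a)=\inf\Big\{\int_0^{\infty}L(x(t),\dot x(t))\,e^{-\rho t}dt\ \Big|\ x(0)=a\Big\}.\tag{1.1}$$

The Hamiltonian $H(x,p)=\sup_v\{p\cdot v-L(x,v)\}$ is concave in $x$ and convex in $p$. Where $H$ is finite, $\partial H(x,p)$ denotes the set of pairs $(r,v)$ such that $r$ is a supergradient of $H(\cdot,p)$ at $x$ and $v$ is a subgradient of $H(x,\cdot)$ at $p$. Elsewhere this set is empty. A *solution* is an arc $z=(x,p)$ over $[0,\infty)$ satisfying

$$(\rho p(t)-\dot p(t),\ \dot x(t))\in\partial H(x(t),p(t))\quad\text{a.e.}\tag{1.2}$$

A point $(\bar x,\bar p)$ is *stationary* if $(\rho\bar p,0)\in\partial H(\bar x,\bar p)$. Replacing $H$ by $H(\bar x+x,\bar p+p)-H(\bar x,\bar p)-\rho x\cdot\bar p$ moves such a point to the origin and gives

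$$(0,0)\in\partial H(0,0),\qquad H(0,0)=0.\tag{1.3}$$

We use (1.1) only under this normalization, which makes $L\ge0$. Let $K_+$ be the set of initial values of the solutions for which

$$e^{-\rho t}x(t)\cdot p(t)\to0\quad\text{as }t\to\infty.\tag{1.4}$$

Rockafellar [13, Theorem 1] proved that the origin behaves like a saddle point, with stable manifold $K_+$, if $H$ is $\alpha$-concave and $\beta$-convex near the origin and $\rho^2<4\alpha\beta$. The undiscounted case is treated in [12], and in Hilbert space by Barbu [1]. Cass and Shell [4] obtained convergence from a steepness condition which makes $x\cdot p$ increase along solutions. For twice differentiable $H$, Brock and Scheinkman [3] replaced $\alpha$ and $\beta$ by matrices. We also measure curvature by matrices, but without differentiability.

**Curvature Assumption.** *There are open convex sets $U,V\subset R^n$ and symmetric positive definite matrices $A,B$ such that*

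$$G(x,p)=H(x,p)+\tfrac12x\cdot Ax-\tfrac12p\cdot Bp$$

*is finite on $U\times V$, concave there in $x$, and convex in $p$.*

Denote the eigenvalues of $AB$ by $\lambda_1^2\le\dots\le\lambda_n^2$, with $\lambda_j>0$, and put $\lambda_2=+\infty$ if $n=1$. The condition of [3] is the positive definiteness of

$$\begin{pmatrix}-H_{xx}&\frac\rho2I\\ \frac\rho2I&H_{pp}\end{pmatrix}.$$

In terms of $A$ and $B$ it reads $\rho<2\lambda_1$, which for $A=\alpha I$, $B=\beta I$ is Rockafellar's inequality. Thus a single direction of weak curvature dictates the admissible discount rates. We shall work instead under

$$\rho<\lambda_1+\lambda_2.\tag{1.5}$$

The ratio of the new bound to the old one can be arbitrarily large.

Choose an eigenvector $\ell$ of $AB$ for $\lambda_1^2$. If the quantity $\ell\cdot x$ is subsidized at the rate $\tau\in R$, the Lagrangian becomes $L-\tau\,\ell\cdot x$, and the stationary points become the solutions of

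$$(\rho p-\tau\ell,\ 0)\in\partial H(x,p).\tag{1.6}$$

Our main result says that, under (1.5), saddle point behavior occurs exactly when a subsidy raises the stationary value of $\ell\cdot x$ and a tax lowers it.

**Theorem 1.** *Suppose that the curvature assumption holds with $(0,0)\in U\times V$, and that (1.3) and (1.5) are satisfied. Then the following are equivalent.*

(a) *There is a neighborhood of the origin in which every $(x,p)\ne(0,0)$ satisfying (1.6), for any $\tau\in R$, has $\tau\,\ell\cdot x>0$.*

(b) *Every neighborhood of the origin includes an open neighborhood $U_+\times V_+$ with these properties. The set $\Omega=K_+\cap(U_+\times V_+)$ is the graph of a homeomorphism $\Theta$ from $U_+$ onto $V_+$. From each point of $\Omega$ there starts exactly one solution satisfying (1.4). This solution stays in $\Omega$ and tends to the origin.*

*When they hold, the neighborhoods can be chosen so that $\Theta$ and $\Theta^{-1}$ are Hölder continuous with exponent $\frac12$, $f$ is differentiable on $U_+$ with $\nabla f=-\Theta$, and the $x$-component of each solution in (b) is the unique minimizing arc in (1.1). If $\rho<2\lambda_1$, then (a) always holds.*

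Statement (b) is the conclusion of [13, Theorem 1], so the last sentence recovers that theorem. The next result needs neither condition (a) nor any hypothesis on the number of stationary points.

**Theorem 2.** *Under the curvature assumption and (1.5), every solution that stays in a compact subset of $U\times V$ converges to a stationary point.*

**Theorem 3.** *Let $n\ge2$, let $A$ and $B$ be any symmetric positive definite matrices, and let $\rho\ge\lambda_1+\lambda_2$. There is a quadratic $H$ satisfying (1.3), condition (a), and the curvature assumption on $R^n\times R^n$, for which (1.2) has nonconstant periodic solutions in every neighborhood of the origin. In particular, (b) and the conclusion of Theorem 2 both fail.*

There are thus three ranges of the discount rate. Below $2\lambda_1$, saddle point behavior is automatic. From $2\lambda_1$ up to $\lambda_1+\lambda_2$, it may fail, and a static condition decides the matter. From $\lambda_1+\lambda_2$ on, cycles are possible. The middle range is empty when $\lambda_1=\lambda_2$, and Theorem 3 shows that this is unavoidable. The matrices $A$ and $B$ are constant throughout, whereas the global theorem of [3] lets the Hessians vary from point to point.

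Other sufficient conditions for stability in smooth problems are due to Magill [8] and Sorger [15, 16]. The equivalence in Theorem 1 is an instance of Samuelson's correspondence principle. Magill and Scheinkman [9] established such a principle for smooth problems with a symmetry property, and Tsur and Zemel [17] gave necessary static conditions for stability in several dimensions. For the occurrence of optimal cycles see Benhabib and Nishimura [2], and for a Poincaré–Bendixson theory of planar discounted problems see Colonius and Sieveking [5].

When $\rho>2\lambda_1$, the Lyapunov function $-x\cdot p$ of [4, 13] need not decrease along $K_+$. What survives is the contraction of two-dimensional area, measured by the indefinite form $-dx\cdot dp$. The idea that area contraction forces convergence goes back to Bendixson. It was developed for $C^1$ vector fields by Smith [14] and by Li and Muldowney [7], with the help of the closing lemma. Their theorems do not apply here, since (1.2) is an inclusion and the form may degenerate on $K_+$. We work instead in a Hilbert space of solutions, where enough Lipschitz continuity is available.

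Section 2 contains the local estimates, and Section 3 replaces $H$ by a globally defined model. Theorem 2 is proved in Section 4 and Theorem 1 in Section 5. Examples and the proof of Theorem 3 occupy Section 6.

## 2. Local Estimates and Optimality

We first normalize $A$ and $B$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Write $B^{1/2}AB^{1/2}=O\Lambda^2O^T$, where $O$ is orthogonal with first column proportional to $B^{1/2}\ell$, and put $P=B^{1/2}O\Lambda^{-1/2}$. The substitution $x=Px'$, $p=(P^T)^{-1}p'$ preserves $x\cdot p$ and the form of (1.2). It turns both $A$ and $B$ into $\Lambda$, and $\ell$ into a nonzero multiple of the first unit vector $e_1$. We may therefore assume

$$A=B=\Lambda,\qquad \ell=e_1 .$$

For $z=(x,p)$ define

$$Q(z)=-x\cdot p,\qquad E(z)=x\cdot\Lambda x+p\cdot\Lambda p,$$

and use the same letters for the associated symmetric bilinear forms. Inequality (1.5) is in force until Section 6. Set $\delta=\lambda_1+\lambda_2-\rho>0$ if $n\ge2$, and $\delta=1$ if $n=1$.

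**Proposition 1.** (i) *One has $E\ge2\lambda_1|Q|$. The form $E-\rho Q$ is positive definite on the hyperplane $x_1=0$.*

(ii) *Let $\zeta_1,\zeta_2\in R^{2n}$, $\mathbf q=(Q(\zeta_i,\zeta_j))$ and $\mathbf e=(E(\zeta_i,\zeta_j))$. If $\mathbf q$ is positive definite, then*

$$\operatorname{tr}(\mathbf q^{-1}\mathbf e)\ge2(\rho+\delta).$$

*Proof.* We have $E(z)\ge2\sum_j\lambda_j|x_jp_j|$. Hence $E\ge2\lambda_1|Q|$ everywhere and, for $n\ge2$, $E\ge2\lambda_2|Q|$ on the hyperplane. Since $\rho<2\lambda_2$, this proves (i) for $n\ge 2$. For $n=1$, $Q$ vanishes on the hyperplane, so (i) holds and (ii) is vacuous.

The trace in (ii) does not depend on the basis of the plane spanned by $\zeta_1,\zeta_2$. Choose a $Q$-orthonormal basis with one member in the hyperplane. The trace is the sum of the values of $E$ on this basis, so it is at least $2\lambda_1+2\lambda_2$. ∎

The next proposition is the matrix form of [13, Proposition 5]. The symbol $\Delta$ denotes the difference between primed and unprimed quantities.

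**Proposition 2.** *Let $(r,v)\in\partial H(z)$ and $(r',v')\in\partial H(z')$, with $z\in U\times V$ and $z'\ne z$. Then $\Delta p\cdot\Delta v-\Delta x\cdot\Delta r>0$. If also $z'\in U\times V$, then*

$$\Delta p\cdot\Delta v-\Delta x\cdot\Delta r\ge E(\Delta z).\tag{2.1}$$

*Consequently, two solutions in $U\times V$ satisfy*

$$\frac d{dt}Q(\Delta z)\le\rho Q(\Delta z)-E(\Delta z)\quad\text{a.e.}\tag{2.2}$$

*Proof.* The subgradient inequalities at $z$ and at $z'$ give

$$v\cdot\Delta p-r\cdot\Delta x\ \le\ H(x,p')-H(x',p)\ \le\ v'\cdot\Delta p-r'\cdot\Delta x .$$

The first inequality is strict, because $H$ is strictly concave-convex near $z$. The same two inequalities for $G$ yield (2.1). Along two solutions, the left side of (2.1) equals $\rho Q(\Delta z)-\frac d{dt}Q(\Delta z)$. ∎

We next show that a solution confined to $U\times V$ has no competitors, even among arcs that leave $U\times V$. Compare [13, Sections 2 and 3].

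**Proposition 3.** *Assume (1.3) and $(0,0)\in U\times V$. Let $z=(x,p)$ be a solution staying in a compact subset of $U\times V$.*

(i) *No other solution satisfying (1.4) has the initial state $x(0)$.*

(ii) *The arc $x$ is the unique minimizer for $f(x(0))$, this value is finite, and $-p(0)\in\partial f(x(0))$.*

*Proof.* The convex functions $H(0,\cdot)$ and $-H(\cdot,0)$ vanish at $0$ and have a strict minimum there. Hence there are $c>0$ and $C$ such that, everywhere,

$$H(0,p)\ge c|p|-C,\qquad L(x,v)\ge-H(x,0)\ge c|x|-C.\tag{2.3}$$

(i) Let $z'$ be a solution satisfying (1.4), with $x'(0)=x(0)$. The subgradient inequalities at $z'(t)$ give

$$\frac d{dt}\big(e^{-\rho t}x'\cdot p'\big)\ge e^{-\rho t}\big(H(0,p')-H(x',0)\big)\ge e^{-\rho t}\big(c|z'|-2C\big).$$

Thus $e^{-\rho t}|z'(t)|$ is integrable and tends to $0$ along a sequence $t_k\to\infty$. Since $z$ is bounded, $e^{-\rho t}Q(\Delta z(t))$ tends to $0$ along the same sequence. It also vanishes at $t=0$. By Proposition 2 it is nonincreasing, with negative derivative almost everywhere on $\{z'\ne z\}$. Therefore $z'=z$.

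(ii) By [11, Theorem 37.5], (1.2) is equivalent to $(\dot p-\rho p,p)\in\partial L(x,\dot x)$. For any arc $x'$ we thus have

$$e^{-\rho t}L(x',\dot x')\ge e^{-\rho t}L(x,\dot x)+\frac d{dt}\big[e^{-\rho t}p\cdot(x'-x)\big]\quad\text{a.e.}\tag{2.4}$$

Taking $x'\equiv0$ shows that $x$ has finite cost. If $x'$ has finite cost, (2.3) provides $t_k\to\infty$ with $e^{-\rho t_k}x'(t_k)\to0$. Integrating (2.4) up to $t_k$, we find that the cost of $x'$ is at least the cost of $x$ minus $p(0)\cdot(x'(0)-x(0))$. This proves optimality and the subgradient relation.

If $x'$ is another minimizer, equality holds a.e. in (2.4), so $(x',p)$ is a solution. Its difference from $z$ has $Q\equiv0$, and Proposition 2 gives $x'=x$. ∎

## 3. Passage to a Global Model

Call $H$ a *model Hamiltonian* if

$$H(x,p)=-\tfrac12x\cdot\Lambda x+\tfrac12p\cdot\Lambda p+G(x,p)$$

on all of $R^{2n}$, where $G$ is concave-convex and globally Lipschitz. Such an $H$ satisfies the curvature assumption with $U=V=R^n$. As in [13, Section 3], local questions can be settled on a global extension.

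**Proposition 4.** *For each compact subset of $U\times V$ there is a model Hamiltonian that agrees with $H$ on a neighborhood of that subset.*

*Proof.* Enclose the subset in the interior of a compact convex product $U_0\times V_0\subset U\times V$. On this product $G$ has a Lipschitz constant $\kappa$ [11, Theorem 35.1]. Put

$$G_1(x,p)=\max_{x'\in U_0}\ \min_{p'\in V_0}\{G(x',p')-\kappa|x-x'|+\kappa|p-p'|\}.$$

The inner minimum is jointly concave in $(x,x')$ and convex in $p$. So $G_1$ is concave-convex. It has Lipschitz constant $\kappa$ in each variable and equals $G$ on $U_0\times V_0$. ∎

For the rest of this section and in Section 4, $H$ is a model Hamiltonian, with Lipschitz constant $\kappa$ for $G$. The origin need not be stationary. The letter $C$ denotes constants depending only on $H$ and $\rho$, and $C_R$ may depend also on $R$.

Let $X$ be the Hilbert space of functions $z:[0,\infty)\to R^{2n}$ with

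$$\|z\|^2=\int_0^\infty e^{-\rho t}E(z(t))\,dt<\infty .$$

The shifts $(S_tz)(s)=z(t+s)$ have norm at most $e^{\rho t/2}$. Let $\mathcal K\subset X$ be the set of bounded solutions, and $K$ the set of their initial values. The shifts map $\mathcal K$ into itself.

**Proposition 5.** (i) *For $\theta\in[0,1]$ and $c\in R^n$, exactly one $z\in\mathcal K$ has $\theta x(0)-(1-\theta)p(0)=c$. It satisfies $|z|+|\dot z|\le C(1+|c|)$ a.e.*

(ii) *For $z,z'\in\mathcal K$ and $t\ge0$,*

$$\|S_t\Delta z\|^2\le Q(\Delta z(t))\le e^{\rho t}Q(\Delta z(0)).\tag{3.1}$$

(iii) *If in addition $|z(0)|,|z'(0)|\le R$, then*

$$|\Delta z(t)|^3\le C_R\,Q(\Delta z(t)).\tag{3.2}$$

*Proof.* Multiply (2.2) by $e^{-\rho t}$ and integrate over $[t,\infty)$ and over $[0,t]$. This gives (ii). The relation $\theta\Delta x(0)=(1-\theta)\Delta p(0)$ implies $Q(\Delta z(0))\le0$, so (ii) gives the uniqueness in (i).

For existence, write (1.2) as

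$$\dot x=\Lambda p+v,\qquad\dot p=\Lambda x+\rho p-r,\tag{3.3}$$

with $w=(r,v)\in\partial G(z)$. The linear part splits into blocks $\left(\begin{smallmatrix}0&\lambda_j\\ \lambda_j&\rho\end{smallmatrix}\right)$. Each has one positive eigenvalue and one negative eigenvalue $-\mu_j$, the latter with eigenvector $(\lambda_j,-\mu_j)$. Note that $\theta\lambda_j+(1-\theta)\mu_j>0$.

Let $\mathcal W$ be the set of measurable $w$ with $|r|,|v|\le\kappa$ a.e. It is convex and weakly compact in $X$. By variation of constants, for each $w\in\mathcal W$ the linear system (3.3) has exactly one bounded solution $z_w$ meeting the boundary condition, and $|z_w|+|\dot z_w|\le C(1+|c|)$. The kernels in the formula decay exponentially. Hence weak convergence in $\mathcal W$ implies locally uniform convergence of $z_w$.

Assign to $w$ the set of $w'\in\mathcal W$ with $w'(t)\in\partial G(z_w(t))$ a.e. This set is convex, and it contains the selection of least norm. The graph of the assignment is weakly closed, as one sees by integrating the subgradient inequalities against nonnegative test functions. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which proves (i).

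For (iii), let $M=M(R)$ bound both $|\Delta z|$ and its Lipschitz constant, and put $d=|\Delta z(t)|$. Then $|\Delta z(t+s)|\ge d/2$ for $0\le s\le d/2M$, and $d/2M\le1$. Therefore $\|S_t\Delta z\|^2\ge e^{-\rho}\lambda_1d^3/8M$, and (3.1) applies. ∎

**Corollary.** *The set $K$ is the graph of a homeomorphism of $R^n$ onto itself. This map and its inverse are Hölder continuous with exponent $\frac12$ on bounded sets. An element of $\mathcal K$ depends continuously on its initial value, both in $X$ and uniformly on bounded intervals. The map $\pi:R^n\to\mathcal K$ that assigns to $u$ the solution with $x(0)-p(0)=u$ satisfies*

$$\|\pi(u)-\pi(u')\|\le\tfrac12|u-u'|.\tag{3.4}$$

*Proof.* Apply (i) with $\theta=1$ and $\theta=0$. By (3.2), $|\Delta z|^3\le C_R|\Delta x||\Delta p|$ on bounded parts of $K$, which gives both Hölder estimates. Continuous dependence follows from (3.1) and (3.2). Finally, use (i) with $\theta=\frac12$, (3.1), and $Q(x,p)\le\frac14|x-p|^2$. ∎

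The map $\pi$ is Minty's parametrization [10] of a monotone graph, lifted to solutions.

## 4. Global Results

The velocity of a solution need not depend continuously on its position, so we use an averaged position and velocity. Define bounded linear maps $h,g:X\to R^{2n}$ by

$$h(z)=\int_0^\infty se^{-\rho s}z(s)\,ds,\qquad g(z)=\int_0^\infty(\rho s-1)e^{-\rho s}z(s)\,ds .$$

For $z\in\mathcal K$ and $y(t)=h(S_tz)$, differentiation gives

$$\dot y(t)=g(S_tz),\qquad z=\ddot y-2\rho\dot y+\rho^2y.\tag{4.1}$$

The function $\nu(z)=\int_0^1|g(S_tz)|^2dt$ is continuous on $X$. By (4.1), if $z\in\mathcal K$ and $\nu(z)=0$, then $z$ is constant on $[0,1]$, so that $z(0)$ is stationary.

For a Lipschitz path $\gamma$ in $X$, put

$$I(\gamma)=\int g(\gamma(s))\cdot\frac d{ds}h(\gamma(s))\,ds .$$

For a map $\Phi$ on $[0,1]^2$, let $\partial\Phi$ be its restriction to the positively oriented boundary.

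**Proposition 6.** *Let $\Phi:[0,1]^2\to\mathcal K$ be Lipschitz in the norm of $X$, with constants $M_1$ and $M_2$ in the two variables. Then, for all $t\ge0$,*

$$|I(S_t\partial\Phi)|\le Ce^{-\delta t}M_1M_2 .$$

*Proof.* Rademacher's theorem holds for maps into a Hilbert space, so $\Phi$ is differentiable almost everywhere. Fix an interior point of differentiability, and let $\zeta_1,\zeta_2\in X$ be the partial derivatives there. Consider the symmetric $2\times2$ matrices

$$\mathbf q(t)=\big(Q(\zeta_i(t),\zeta_j(t))\big),\quad\mathbf e(t)=\big(E(\zeta_i(t),\zeta_j(t))\big),\quad\mathbf n(t)=\big(\langle S_t\zeta_i,S_t\zeta_j\rangle_X\big).$$

The first two are locally integrable, and the third is continuous. We claim that

$$\sqrt{\det\mathbf n(t)}\le Ce^{-\delta t}\|\zeta_1\|\,\|\zeta_2\|.\tag{4.2}$$

Each combination $c_1\zeta_1+c_2\zeta_2$ is a limit in $X$ of scalar multiples of differences of bounded solutions. The inequalities (2.2) and (3.1) are homogeneous of degree two, and convergence in $X$ implies convergence of $Q$ and $E$ in $L^1_{\rm loc}$. Hence, in the semidefinite order,

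$$0\le\mathbf n\le\mathbf q\ \text{ a.e.},\qquad\dot{\mathbf q}\le\rho\mathbf q-\mathbf e\ \text{ as distributions on }(0,\infty).\tag{4.3}$$

In particular, the diagonal entries of $e^{-\rho t}\mathbf q(t)$ are nonnegative and essentially nonincreasing. So $\mathbf q$ is essentially bounded on compact subsets of $(0,\infty)$.

Let $\mathbf q_\epsilon$ and $\mathbf e_\epsilon$ be mollifications by a nonnegative kernel. The adjugate of $\mathbf q_\epsilon$ is positive semidefinite, so (4.3) gives

$$\frac d{dt}\det\mathbf q_\epsilon=\operatorname{tr}\big((\operatorname{adj}\mathbf q_\epsilon)\dot{\mathbf q}_\epsilon\big)\le2\rho\det\mathbf q_\epsilon-\operatorname{tr}\big((\operatorname{adj}\mathbf q_\epsilon)\mathbf e_\epsilon\big).$$

As $\epsilon\to0$, we have $\mathbf q_\epsilon\to\mathbf q$ almost everywhere and locally boundedly, and $\mathbf e_\epsilon\to\mathbf e$ in $L^1_{\rm loc}$. The inequality therefore passes to the limit in the sense of distributions. Moreover,

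$$\operatorname{tr}\big((\operatorname{adj}\mathbf q)\mathbf e\big)\ge2(\rho+\delta)\det\mathbf q\quad\text{a.e.}$$

This is Proposition 1(ii) where $\det\mathbf q>0$. Where $\det\mathbf q=0$, it holds because both factors are positive semidefinite. We conclude that $\frac d{dt}\det\mathbf q\le-2\delta\det\mathbf q$.

For almost all $s\in(0,1)$ and $t>1$, it follows that

$$\sqrt{\det\mathbf n(t)}\le\sqrt{\det\mathbf q(t)}\le e^{-\delta(t-1)}\sqrt{Q(\zeta_1(s))\,Q(\zeta_2(s))}.$$

Integrate over $s$, using $Q\le E/2\lambda_1$ and the Cauchy–Schwarz inequality. By continuity of $\mathbf n$, this proves (4.2) for $t\ge1$. For $t\le1$ it follows from the bound on $\|S_t\|$.

Green's formula for the Lipschitz maps $g(S_t\Phi)$ and $h(S_t\Phi)$ now gives

$$I(S_t\partial\Phi)=\iint\big[g(S_t\zeta_1)\cdot h(S_t\zeta_2)-g(S_t\zeta_2)\cdot h(S_t\zeta_1)\big].$$

The integrand is a bounded alternating form evaluated at $(S_t\zeta_1,S_t\zeta_2)$. Its absolute value is thus at most $C\sqrt{\det\mathbf n(t)}$, and (4.2) finishes the proof. ∎

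From this we obtain a quantitative form of Bendixson's criterion: a solution that returns close to its starting point has a small averaged velocity.

**Proposition 7.** *If $z\in\mathcal K$ and $|z(0)|\le R$, then for every $T>0$,*

$$\int_0^T|g(S_tz)|^2dt\le C_R\,|z(T)-z(0)|.\tag{4.4}$$

*Proof.* Put $u(t)=x(t)-p(t)$, so that $S_tz=\pi(u(t))$, and let $d=|u(T)-u(0)|$. By (4.1), the value of $I$ on the path $t\mapsto S_tz$, $a\le t\le b$, is

$$J(a,b)=\int_a^b|g(S_tz)|^2dt .$$

Let $\bar u(s)=(1-s)u(0)+su(T)$ and $\gamma(s)=\pi(\bar u(s))$. This path joins $z$ to $S_Tz$ in $\mathcal K$. By (3.4) and Proposition 5(i), $|I(\gamma)|\le C_Rd$.

First apply Proposition 6 to $\Phi(s,s')=\pi\big((1-s')u(sT)+s'\bar u(s)\big)$. Two sides of this map are constant. The other two are $s\mapsto S_{sT}z$ and $\gamma$. For fixed $T$ we obtain

$$J(k,k+T)-I(S_k\gamma)\to0\quad\text{as }k\to\infty.\tag{4.5}$$

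Next apply it to $\Phi(s,s')=S_{s'}\gamma(s)$. Here $M_1\le Cd$. Also $M_2\le C_R$, because the solutions $\gamma(s)$ are uniformly Lipschitz in time. For $j=0,1,\dots$ we obtain

$$\big|I(S_j\gamma)+J(T+j,T+j+1)-I(S_{j+1}\gamma)-J(j,j+1)\big|\le C_R\,e^{-\delta j}d .$$

Sum over $j<k$ and use $J(T,T+k)-J(0,k)=J(k,k+T)-J(0,T)$. The result is

$$\big|I(\gamma)-J(0,T)+J(k,k+T)-I(S_k\gamma)\big|\le C_Rd .$$

Letting $k\to\infty$ and using (4.5) gives $J(0,T)\le C_Rd$, which implies (4.4). ∎

**Proposition 8.** *Every $z\in\mathcal K$ converges to a stationary point.*

*Proof.* Let $\Gamma\subset K$ be the set of limit points of $z(t)$ as $t\to\infty$. It is nonempty, compact and connected. The right side of (4.4) is bounded in $T$, so $\nu(S_tz)\to0$. By continuous dependence, $\nu$ vanishes on each bounded solution starting in $\Gamma$. Hence all points of $\Gamma$ are stationary.

It remains to show that $\Gamma$ is a single point. (For smooth systems, see Hale and Raugel [6] for results of this type.) By (2.2), the difference of two stationary points satisfies $E\le\rho Q$. Proposition 1(i) then shows that $x_1$ is one-to-one on $\Gamma$. Thus $\Gamma=\{\sigma(s)\mid s_1\le s\le s_2\}$, where $\sigma(s)$ has $x_1$-coordinate $s$. All difference quotients of $\sigma$ belong to

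$$\mathcal D=\{\zeta\in R^{2n}\mid \zeta\text{ has }x_1\text{-coordinate }1,\ E(\zeta)\le\rho Q(\zeta)\}.$$

This set is compact and convex, again by Proposition 1(i), and $Q>0$ on it.

Suppose $s_1<s_2$, and put

$$m(t)=\min_{s_1\le s\le s_2}Q(z(t)-\sigma(s)).$$

The function $m$ is Lipschitz and tends to $0$. It is positive, since otherwise (3.1) and (3.2) would make $z$ eventually constant. By the same two inequalities there is a constant $C_1$ such that, whenever $s$ is a minimizer at time $t$,

$$|z(t')-\sigma(s)|\le C_1m(t)^{1/3}\quad\text{for }t\le t'\le t+1.\tag{4.6}$$

We claim that $\dot m(t)\le-2\delta m(t)$ for almost every $t$ at which some minimizer $s$ lies in $(s_1,s_2)$. Put $\xi=z(t)-\sigma(s)$. Minimality gives

$$2Q(\xi,\sigma(s')-\sigma(s))\le Q(\sigma(s')-\sigma(s))=O(|s'-s|^2).$$

Letting $s'$ approach $s$ from either side, we find $\zeta_+,\zeta_-\in\mathcal D$ with $Q(\xi,\zeta_+)\le0\le Q(\xi,\zeta_-)$. By convexity, some $\zeta\in\mathcal D$ has $Q(\xi,\zeta)=0$. Proposition 1(ii) applies to the pair $\xi,\zeta$ and yields

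$$\frac{E(\xi)}{Q(\xi)}\ge2(\rho+\delta)-\frac{E(\zeta)}{Q(\zeta)}\ge\rho+2\delta .$$

Let $t$ be a time at which $m$ and $z$ are differentiable and (1.2) holds. The function $Q(z(\cdot)-\sigma(s))$ majorizes $m$ and touches it at $t$, so the two have the same derivative there. By (2.1), this derivative is at most $\rho Q(\xi)-E(\xi)\le-2\delta m(t)$. The claim follows.

Let $s_*$ be the midpoint of $[s_1,s_2]$ and $\eta=(s_2-s_1)/4$. There are arbitrarily large $t_0$ with $x_1(t_0)=s_*$. Choose one such that

$$2C_1m(t)^{1/3}<(1-e^{-2\delta/3})\,\eta\quad\text{for all }t\ge t_0 .$$

Suppose $t_1$ is the first later time at which $|x_1-s_*|=\eta$. On $[t_0,t_1]$ all minimizers are interior, by (4.6), and hence $m(t)\le e^{-2\delta(t-t_0)}m(t_0)$. Summing (4.6) over unit time intervals gives

$$|z(t_1)-z(t_0)|\le2C_1m(t_0)^{1/3}\sum_{j\ge0}e^{-2\delta j/3}<\eta,$$

which is impossible. So $|x_1(t)-s_*|<\eta$ for all $t\ge t_0$. This contradicts $\sigma(s_2)\in\Gamma$. ∎

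*Proof of Theorem 2.* By Proposition 4, the solution is a bounded solution for a model Hamiltonian agreeing with $H$ near the closure of its range. By Proposition 8 it converges to a stationary point of the model, which is then stationary for $H$. ∎

## 5. Stationary Points and Stability

For a model Hamiltonian, the static problem (1.6) reduces to one dimension.

**Proposition 9.** *Let $H$ be a model Hamiltonian. For each $s\in R$ there is exactly one point $\sigma(s)$ with $x_1=s$ that satisfies (1.6) for some $\tau$. The map $\sigma$ is continuous. The corresponding values of $\tau$ form a compact interval $\mathcal T(s)$, the graph of $\mathcal T$ is closed, and*

$$|\tau-\lambda_1s|\le\kappa_1:=\kappa(1+\rho/\lambda_1)\quad\text{for }\tau\in\mathcal T(s).\tag{5.1}$$

*Proof.* By (2.1), any two solutions $(z,\tau)$ and $(z',\tau')$ of (1.6) satisfy

$$\Delta\tau\,\Delta x_1\ge E(\Delta z)-\rho Q(\Delta z).\tag{5.2}$$

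Uniqueness follows from Proposition 1(i).

Relation (1.6) with $x_1=s$ says that, for some $(r,v)\in\partial G(x,p)$,

$$p=-\Lambda^{-1}v,\qquad x_j=\frac{r_j-\rho p_j}{\lambda_j}\ \ (j\ge2),\qquad\tau=\lambda_1s+\rho p_1-r_1 .$$

For fixed $s$ these formulas define $z$ as an affine function of $(r,v)$. Kakutani's theorem, applied to $(r,v)\mapsto\partial G(z)$ on the set $|r|,|v|\le\kappa$, gives existence. The formulas also give (5.1) and the local boundedness of $\sigma$. The other assertions follow because $\partial H$ has convex values and a closed graph. ∎

The stationary points are the points $\sigma(s)$ with $0\in\mathcal T(s)$. We write $\mathcal T(s)>0$ or $\mathcal T(s)<0$ if all elements of $\mathcal T(s)$ have that sign. By Proposition 9, $\mathcal T$ has a constant sign on any interval where it omits the value $0$.

Distant stationary points can be removed by a penalty. Given $\bar s\in R$ and $s_0>0$, choose $N>\kappa_1+\lambda_1|\bar s|$ and put

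$$\chi(s)=N\max\{|s-\bar s|-s_0,\,0\},\qquad\tilde H(x,p)=H(x,p)-\chi(x_1).\tag{5.3}$$

Then $\tilde H$ is a model Hamiltonian, equal to $H$ where $|x_1-\bar s|\le s_0$. It has the same curve $\sigma$, and

$$\tilde{\mathcal T}(s)=\mathcal T(s)+\partial\chi(s),\qquad(s-\bar s)\,\tilde{\mathcal T}(s)>0\ \text{ for }|s-\bar s|>s_0,\tag{5.4}$$

the inequality being a consequence of (5.1).

**Proposition 10.** *Let $H$ be a model Hamiltonian with a stationary point $\bar z=\sigma(\bar s)$. Suppose that, for some $s_0>0$,*

$$(s-\bar s)\,\mathcal T(s)>0\quad\text{for }0<|s-\bar s|\le s_0 .\tag{5.5}$$

*Then every neighborhood of $\bar z$ includes a relatively open subset $\Omega$ of $K$, containing $\bar z$, such that each bounded solution starting in $\Omega$ stays in $\Omega$ and converges to $\bar z$.*

*Proof.* Form $\tilde H$ as in (5.3), and let $\tilde{\mathcal K}$ and $\tilde K$ be the corresponding sets. By (5.4) and (5.5), $\bar z$ is the only stationary point of $\tilde H$. By Proposition 8, every element of $\tilde{\mathcal K}$ converges to $\bar z$.

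We show that $\bar z$ is stable in $\tilde K$. If it is not, there are $\epsilon>0$, $z_k\in\tilde{\mathcal K}$ and $t_k\ge0$ with $z_k(0)\to\bar z$ and $|z_k(t_k)-\bar z|=\epsilon$. Letting $T\to\infty$ in (4.4) gives

$$\nu(S_{t_k}z_k)\le C|\bar z-z_k(0)|\to0 .$$

Any cluster point of $z_k(t_k)$ is therefore stationary for $\tilde H$. It lies at distance $\epsilon$ from $\bar z$, a contradiction.

For $0<\epsilon<s_0$ define

$$\Omega=\{z(0)\mid z\in\tilde{\mathcal K},\ \sup_{t\ge0}|z(t)-\bar z|<\epsilon\}.$$

This set contains $\bar z$ and is forward invariant. It is open in $\tilde K$ by stability, convergence, and continuous dependence on bounded intervals. Its $x$-projection is therefore open in $R^n$.

The solutions defining $\Omega$ stay where $\tilde H$ and $H$ agree locally, so they belong to $\mathcal K$. Since $K$ is a graph, $\Omega$ is exactly the part of $K$ lying over that open projection. ∎

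*Proof of Theorem 1.* Let $H_1$ be a model Hamiltonian agreeing with $H$ on an open neighborhood $W\subset U\times V$ of the origin. Let $K$, $\sigma$ and $\mathcal T$ refer to $H_1$. Since $\sigma$ is continuous and $\sigma(0)=0$, condition (a) is equivalent to (5.5) with $\bar s=0$, for some $s_0>0$.

*(a) implies (b).* Take $\Omega$ from Proposition 10, inside a small closed ball contained in $W$. Let $U_+$ and $V_+$ be its projections. By the corollary to Proposition 5, they are open, and $\Omega$ is the graph of a homeomorphism $\Theta:U_+\to V_+$ with the stated Hölder properties.

The bounded solutions for $H_1$ starting in $\Omega$ are solutions for $H$. They stay in $\Omega$, converge to the origin, and satisfy (1.4). By Proposition 3(i), they are the only solutions for $H$ with (1.4) and $x(0)\in U_+$. Hence $\Omega=K_+\cap(U_+\times V_+)$, and (b) holds.

Proposition 3(ii) gives the assertion about minimizing arcs. It also gives, for $a,a'\in U_+$,

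$$-\Theta(a)\cdot(a'-a)\le f(a')-f(a)\le-\Theta(a')\cdot(a'-a).$$

As $\Theta$ is continuous, $\nabla f=-\Theta$ on $U_+$.

*(b) implies (a).* Constant solutions satisfy (1.4), so (b) makes the origin an isolated stationary point. Choose $s_0>0$ with $0\notin\mathcal T(s)$ for $0<|s|\le s_0$. Then $\mathcal T$ has a constant sign on each of $[-s_0,0)$ and $(0,s_0]$. Form $\tilde H$ from $H_1$ by (5.3), with $\bar s=0$.

If $\mathcal T>0$ on $(0,s_0]$, then $\tilde H$ has no stationary point with $x_1>0$. If $\mathcal T<0$ on $(0,s_0]$, then $0\in\mathcal T(s_0)+[0,N]=\tilde{\mathcal T}(s_0)$, by (5.1). In that case $\sigma(s_0)$ is the only stationary point of $\tilde H$ with $x_1>0$, and $\tilde{\mathcal T}$ is negative just to the left of $s_0$ and positive to the right. Proposition 10 then shows that $\sigma(s_0)$ attracts a neighborhood of itself in $\tilde K$. The same alternative, with signs reversed, applies on the negative side.

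The origin also attracts a neighborhood of itself in $\tilde K$. Indeed, take $U_+\times V_+$ in (b) bounded and inside an open set where $\tilde H=H$. The solutions in (b) are then precisely the elements of $\tilde{\mathcal K}$ with $x(0)\in U_+$.

Suppose (a) fails. Then $\tilde H$ has two or three stationary points, and each attracts a neighborhood of itself in $\tilde K$. By continuous dependence, their domains of attraction are open in $\tilde K$. These domains are nonempty and disjoint, and by Proposition 8 they cover $\tilde K$. This is impossible, because $\tilde K$ is homeomorphic to $R^n$ and hence connected.

Finally, let $\rho<2\lambda_1$. Comparing a nonzero solution of (1.6) in $U\times V$ with the origin, as in (5.2), gives

$$\tau x_1\ge E(z)-\rho Q(z)\ge(1-\rho/2\lambda_1)E(z)>0 .$$

So (a) holds. ∎

## 6. Examples and Complements

**Example 1.** This is a family of nondifferentiable problems to which Theorem 1 applies throughout the range (1.5). Take $n=2$ and

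$$D=\begin{pmatrix}\rho/2&\omega\\-\omega&\rho/2\end{pmatrix},\qquad\omega^2\ge\frac{\rho^2\lambda_2}{4\lambda_1}.$$

Let $k$ be any finite convex function on $R^2$ with $k\ge k(0)=0$, and put

$$L(x,v)=k(x)+\tfrac12x\cdot\Lambda x+\tfrac12(v-Dx)\cdot\Lambda^{-1}(v-Dx).$$

Then

$$H(x,p)=-\tfrac12x\cdot\Lambda x+\tfrac12p\cdot\Lambda p+p\cdot Dx-k(x).\tag{6.1}$$

Since $\rho I-D^T=D$, relation (1.6) says that $p=-\Lambda^{-1}Dx$ and $\tau e_1=\Lambda x+y+Dp$ for some $y\in\partial k(x)$. Hence

$$\tau x_1=x\cdot\Lambda x+x\cdot y+\Big(\frac{\omega^2}{\lambda_2}-\frac{\rho^2}{4\lambda_1}\Big)x_1^2+\Big(\frac{\omega^2}{\lambda_1}-\frac{\rho^2}{4\lambda_2}\Big)x_2^2\ \ge\ x\cdot\Lambda x .$$

So (a) holds for every $\rho$, and there is saddle point behavior whenever $\rho<\lambda_1+\lambda_2$. With $\lambda_1=1$ and $\lambda_2=100$ this covers $\rho<101$, while the curvature conditions of [3, 13] with these matrices cover $\rho<2$.

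For $k=0$ the system is $\dot x=\Lambda p+Dx$, $\dot p=\Lambda x+Dp$. The plane $p=-x$ is invariant, and on it

$$\dot x=(D-\Lambda)x,\qquad\frac d{dt}|x|^2=x\cdot(\rho I-2\Lambda)x.\tag{6.2}$$

These solutions satisfy (1.4), so the plane lies in $K_+$. If $\rho>2\lambda_1$, the function $-x\cdot p=|x|^2$ is increasing at the nonzero points of the plane with $x_2=0$. Thus the Lyapunov argument of [4, 13] is unavailable here.

*Proof of Theorem 3.* The normalization in Section 2 is valid for every $\rho$. Increasing $\lambda_1$ and $\lambda_2$ by the same amount only strengthens the curvature assumption, so we may suppose $\rho=\lambda_1+\lambda_2$. Use (6.1) with $k=0$ in the first two coordinates, and add $\frac12\lambda_j(p_j^2-x_j^2)$ for each $j>2$. Relation (1.6) forces $x_j=p_j=0$ for $j>2$, so (a) holds by Example 1.

The matrix $D-\Lambda$ in (6.2) has trace $\rho-\lambda_1-\lambda_2=0$. Its determinant is $\omega^2-(\lambda_2-\lambda_1)^2/4$, which is positive because $\omega^2\ge\rho^2/4$. All nonzero solutions of (6.2) are therefore nonconstant and periodic. They satisfy (1.4) and occur in every neighborhood of the origin. ∎

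**Example 2.** Condition (a) cannot be omitted for any $\rho\ge2\lambda_1$. Following [13, Example 1], take

$$H(x,p)=-\tfrac12x\cdot\Lambda x+\tfrac12p\cdot\Lambda p+\tfrac\rho2x_1p_1 .$$

For every value of $x_1$, relation (1.6) has a solution, with $\tau=(\lambda_1-\rho^2/4\lambda_1)x_1$. Thus $\tau x_1\le0$, and (a) fails.

We finish with the form that (a) takes in the smooth case.

**Proposition 11.** *Under the hypotheses of Theorem 1, suppose $H$ is $C^2$ near the origin and the Jacobian $\mathcal J$ of the system (1.2) at the origin is nonsingular. Then (a) and (b) hold if and only if $(-1)^n\det\mathcal J>0$.*

*Proof.* Let $M$ be the Jacobian at the origin of the map $(x,p)\mapsto(\rho p-H_x,\,H_p)$. Exchanging its two block rows gives $\mathcal J$, so $\det M=(-1)^n\det\mathcal J$. We have $z\cdot Mz\ge E(z)-\rho Q(z)$. By Proposition 1(i), the principal minor $M'$ obtained by deleting the row and column of $x_1$ is therefore positive.

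By the inverse function theorem, the solutions of (1.6) near the origin form a $C^1$ curve parametrized by $\tau$. Cramer's rule gives $dx_1/d\tau=M'/\det M$ at $\tau=0$. Hence (a) holds exactly when $\det M>0$. ∎
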